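# THE SAMPLING DENSITY REQUIRED BY ITERATIVE RECONSTRUCTION OF BAND-LIMITED FUNCTIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Feichtinger and Gröchenig recovers a band-limited function on $\mathbb R^d$ from irregular samples by alternating a spline approximation with a low-pass filter. We determine how dense the samples must be when the spectrum lies in a Euclidean ball of radius $R$, errors are measured in unweighted $L^p$, and the operator norm of the filter is to stay bounded as $d\to\infty$. For $1<p\le\infty$, $p\neq2$, the largest gap that guarantees convergence has exact order $R^{-1}d^{-\gamma}$, where $\gamma=\frac1\pi\arcsin|1-2/p|$. For $p=1$ the largest gap that guarantees a contraction has order $(Rd)^{-1}$. We also determine the cost of band-limited output. For $1<p\le\infty$, $p\ne2$, and sufficiently dense samples, the best linear reconstruction with output spectrum in the ball of radius $\lambda R$, $\lambda\ge2$, has norm between $c\exp(cd\lambda^{-1/(2\gamma)})$ and $C\exp(Cd\lambda^{-1/(2\gamma)})$, with constants depending only on $p$. In contrast, for even $p$ and $p=\infty$ a nonlinear iteration works with a gap and constants independent of $d$. The proofs use the heat semigroup at complex times and Gaussian test functions.

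**Key words.** irregular sampling, iterative reconstruction, band-limited functions, high dimensions, de la Vallée Poussin kernels

**AMS subject classifications.** 94A20, 42B15, 41A63, 47D03

## 1. Introduction

Feichtinger and Gröchenig [FG] showed that a band-limited function $f\in L^p(\mathbb R^d)$, $1\le p\le\infty$, can be recovered from its values on any sufficiently dense set. Starting from a spline approximation $\phi_0=Sp_\Psi f$ built from the samples, one computes

$$\phi_{k+1}=h*\phi_k-Sp_\Psi(h*\phi_k),\tag{1.1}$$

where $\hat h=1$ on the spectrum of $f$. Then $f=\sum_k\phi_k$, provided every point lies within a small distance $\delta$ of a sample.

The theorem does not say how small $\delta$ has to be. In one dimension, for a natural choice of splines in $L^2$, the answer is the Nyquist rate [Gr]. We give the answer for the ball of radius $R$ in all dimensions, up to factors independent of the dimension. It involves the exponent

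$$\gamma=\gamma(p)=\frac1\pi\arcsin\Big|1-\frac2p\Big|.\tag{1.2}$$

**1.1. The requirements in high dimensions.** In a fixed dimension it suffices to know that the filter $\phi\mapsto h*\phi$ is bounded on $L^p$. When $d$ grows, the size of its norm matters, because it is the factor by which one filtering step can amplify an error. We therefore require this norm to be bounded independently of $d$, and ask two questions.

(a) How large can the gap $\delta$ be if (1.1) is to converge for all data?

(b) How large must the spectrum of the output be, for (1.1) or for any other stable linear method?

Let $1<p\le\infty$, $p\ne2$. The answer to (a) is $\delta\asymp R^{-1}d^{-\gamma}$. At this density, the answer to (b) is a ball of radius $\asymp Rd^{2\gamma}$. In $L^4$, for example, the two orders are $R^{-1}d^{-1/6}$ and $Rd^{1/3}$. If the output must have spectrum in a fixed multiple of the original ball, every linear method has a norm exponential in $d$, however dense the samples are.

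The theory of [FG] uses one filter and one gap for all $p$, including $p=1$. For a contraction in all these spaces the right order is $\delta\asymp(Rd)^{-1}$.

**1.2. The approach of this paper.** Write a radial symbol as $m(|\xi|^2)$. We show that in dimension $d$ the $L^p$ multipliers behave like the bounded holomorphic functions in the sector $|\arg w|<\pi\gamma$, up to errors exponentially small in $d$.

Such a function cannot be constant on an interval without being constant. It can, however, differ from $1$ by only $e^{-d}$ on $(0,1]$. Its transition to $0$ then cannot start before $w\approx d^{2\gamma}$. This gives the lower bounds.

For the upper bounds we write down a function that makes the transition as early as possible. We then make it exactly flat by corrections whose cost is at most $C^d$ times their size. Both arguments work at the critical angle itself, so no logarithm or factor $d^\varepsilon$ is lost.

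**1.3. Review of the literature.** Beurling's theorem gives stable sampling in $L^\infty$ for $\delta R<\pi/2$, with constants independent of $d$ [B], [OU]. In $L^2$, Gröchenig [Gr] obtained an explicit multivariate condition that deteriorates with $d$. Adcock, Gataric, and Hansen [AGH1] replaced it, for the ball, by $\delta R<\log2$. Explicit $L^2$ bounds up to $\pi/2$, depending on $d$, are in [AGR]. These papers do not address the norm of the reconstruction filter on $L^p$ for $p\neq 2$.

The angle $\pi\gamma$ is familiar from semigroup theory [LP], [CD]. It is also the angle of the functional calculus of the Ornstein–Uhlenbeck operator, where holomorphy is necessary as well [GMMST], [HMM]. Lemma 4.4 below is a finite-dimensional, quantitative analogue of that necessity.

The closest antecedent of our upper bounds is the work of Eskenazis and Ivanisvili [EI]. Using complex hypercontractivity, they bounded the gradient of a polynomial of degree $n$ in Gaussian $L^p$ by $Cn^{1/2+\gamma}$ times its norm. In that problem the extra exponent $\gamma$ was later removed, by Kosov [Ko] for even $p$ and by Chen, Chewi, Lu, and Zhang [CCLZ] for $p\ge2$. A reconstruction filter must act on arbitrary data, and we show that for this problem $\gamma$ cannot be improved for any $p$.

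We treat only the Euclidean ball and unweighted spaces. We do not determine the gap needed by arbitrary, possibly nonlinear, methods when $p<2$.

**1.4. A short overview.** Section 2 introduces the operators and proves two preliminary facts. The results are stated in §3. In §4, Lemmas 4.1–4.3 construct the filters and Lemmas 4.4–4.5 provide the obstructions. The theorems are then deduced from them.

## 2. Function spaces and operators

We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $L_yf=f(\cdot-y)$. The closed Euclidean ball of radius $R$ about $0$ is $B_R$, and

$$PW^p_R=\{f\in L^p(\mathbb R^d):\operatorname{supp}\hat f\subseteq B_R\}.$$

The norm of an operator $T$ on $L^p$ is $\|T\|_p$. *The letters $c,C$ denote positive constants that depend only on $p$* and may change from line to line.

**Definition 2.1.** As in [FG], a *$\delta$-partition of unity* ($\delta$-PU) is a family $\Psi=(\psi_i)$ of nonnegative measurable functions with sum $1$, together with a discrete family of points $(x_i)$, such that $\psi_i$ is supported in the open ball of radius $\delta$ about $x_i$. For continuous $v$ put

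$$Sp_\Psi v=\sum_iv(x_i)\psi_i,\qquad \operatorname{osc}_\delta v(x)=\sup_{|y|<\delta}|v(x+y)-v(x)|.$$

Clearly

$$|v-Sp_\Psi v|\le\operatorname{osc}_\delta v.\tag{2.1}$$

**Definition 2.2.** A *filter* is a continuous function $h$ for which $x\mapsto\sup_{|y|\le1}|h(x+y)|$ is integrable. It is *reproducing* if $\hat h=1$ on $B_R$. We write

$$H\phi=h*\phi,\qquad T_\Psi=(I-Sp_\Psi)H.$$

Schwartz functions and integrable band-limited functions are filters. The iteration (1.1) reads $\phi_k=T_\Psi^k\phi_0$.

If $h$ is reproducing, then $Hf=f$ for $f\in PW^p_R$. Indeed, $f$ is bounded and continuous, the identity is clear for $f(t\,\cdot)$ with $0<t<1$, and we may let $t\to1$. Hence

$$(I-T_\Psi)f=Sp_\Psi f\qquad(f\in PW^p_R).\tag{2.2}$$

For a tempered distribution $k$ with $m=\hat k$, let $\|m\|_{M_p}$ be the least $N$ such that $|\int(k*\phi)\psi|\le N\|\phi\|_p\|\psi\|_{p'}$ for all Schwartz functions $\phi,\psi$. This norm is submultiplicative and invariant under dilations. It satisfies $\|m\|_\infty\le\|m\|_{M_p}\le\|m\|_{M_1}$, and for $p=1,\infty$ it is the total variation of the measure $k$ [H1]. For a function $b$ on $(0,\infty)$ we abbreviate

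$$[b]_p=\|b(|\xi|^2)\|_{M_p}.$$

For $p\ne2$ set

$$\theta=\pi\gamma,\qquad\kappa=\frac{\pi}{2\theta}=\frac1{2\gamma}\ge1,\qquad S_\theta=\{w\neq0:|\arg w|\le\theta\}.$$

We use two known facts.

(F1) The heat semigroup is contractive in the complementary sector: $\|e^{z\Delta}\|_p\le1$ for $|\arg z|\le\pi/2-\theta$ [LP]. For $p=1,\infty$ this concerns only $z>0$.

(F2) For each $d$ there is $\chi\in C^\infty(\mathbb R)$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi^{(j)}|\le(Cd)^j$ for $0\le j\le d+2$ [H2, §§1.3–1.4].

**Proposition 2.1.** *Put $\delta_*=\delta$ if $1<p\le\infty$, and $\delta_*=\delta\sqrt d$ if $p=1$. Then*

$$\|\operatorname{osc}_\delta e^{s\Delta}\phi\|_p\le C\delta_*s^{-1/2}e^{C\delta_*^2/s}\|\phi\|_p\qquad(s>0),\tag{2.3}$$

$$\|\operatorname{osc}_\delta e^{-\frac12\sqrt{-\Delta}}\phi\|_p\le C\delta_*\|\phi\|_p\qquad(\delta_*\le c).\tag{2.4}$$

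*Proof.* Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Write $y=t\sqrt{2s}\,\omega$ with $|\omega|=1$ and $0\le t<\delta/\sqrt{2s}$. Then

$$e^{s\Delta}\phi(x+y)-e^{s\Delta}\phi(x)=\mathbb E\,\phi(x+\sqrt{2s}\,G)\big(e^{t\,\omega\cdot G-t^2/2}-1\big).$$

The last factor has modulus at most $(t|\omega\cdot G|+t^2/2)e^{t|\omega\cdot G|}$.

If $p>1$, the $L^{p'}$ norm of this majorant is at most $Cte^{Ct^2}$, for every $\omega$. By Hölder's inequality the difference is at most $Cte^{Ct^2}(e^{s\Delta}|\phi|^p(x))^{1/p}$, with $\|\phi\|_\infty$ as last factor when $p=\infty$. Taking the supremum over $y$ and then the $L^p$ norm gives (2.3).

If $p=1$, replace $|\omega\cdot G|$ by $|G|$, take the supremum over $y$, and integrate in $x$. Since $t|G|\le2t^2d+|G|^2/(8d)$ and $\mathbb Ee^{|G|^2/(4d)}\le\sqrt2$, the resulting majorant has expectation at most $Ct\sqrt d\,e^{Ct^2d}$.

Finally, (2.4) follows from (2.3) and the subordination formula

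$$e^{-\frac12\sqrt{-\Delta}}=\frac1{4\sqrt\pi}\int_0^\infty s^{-3/2}e^{-1/(16s)}e^{s\Delta}\,ds.\qquad\square$$

The next averaging device is classical; compare [Ru].

**Proposition 2.2.** *Fix a translation invariant mean $\Lambda$ on the bounded functions on $\mathbb R^d$. For each bounded linear operator $T$ on $L^p$ there is a multiplier $m_T=\hat k$ with $\|m_T\|_{M_p}\le\|T\|_p$ and*

$$\int(k*\phi)\psi=\Lambda\Big(y\mapsto\int(TL_y\phi)\,L_y\psi\Big)\tag{2.5}$$

*for all Schwartz functions $\phi,\psi$.*

*Proof.* The right side is a bilinear form bounded by $\|T\|_p\|\phi\|_p\|\psi\|_{p'}$. It is invariant under simultaneous translation of $\phi$ and $\psi$. By the kernel theorem it is given by convolution with a tempered distribution. $\square$

Three consequences of (2.5) will be used. If $T$ agrees on $PW_R^p$ with a multiplier $m_0$, then $m_T=m_0$ a.e. on $B_R$. If $T$ takes values in $PW^p_{\lambda R}$, then $m_T=0$ a.e. outside $B_{\lambda R}$. The multiplier of $L_{-y}T$ is $e^{iy\cdot\xi}m_T(\xi)$.

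## 3. The main results

The first theorem answers question (a).

**Theorem 3.1** (The density required by the iteration). *Let $1<p\le\infty$, $p\ne2$, $d\ge1$, and $R>0$.*

(i) *There is a radial reproducing Schwartz filter $h$, with spectrum in the ball of radius $6Rd^{2\gamma}$ and with $\|H\|_p\le C$, such that*

$$\|T_\Psi\|_p\le\tfrac12\quad\text{for every $\delta$-PU $\Psi$ with }\delta R\le c\,d^{-\gamma}.$$

*For such $\Psi$, every $f\in PW_R^p$, and every starting function $\phi_0\in L^p$, the iterates (1.1) satisfy*

$$\Big\|f-\sum_{k<n}\phi_k\Big\|_p\le2^{-n}\|f\|_p+2\|\phi_0-Sp_\Psi f\|_p.\tag{3.1}$$

(ii) *Let $h$ be any reproducing filter. Suppose that the iterates (1.1) stay bounded in $L^p$ for every $\delta$-PU and every $\phi_0\in L^p$. Then*

$$\|H\|_p\ge\frac16\exp\Big(\frac d{18}\Big(\frac{\delta R}{2\pi}\Big)^{1/\gamma}\Big).\tag{3.2}$$

(iii) *Inequality (3.2) also holds for any bounded linear operator $H$ on $L^p$, not necessarily a convolution, whose values are continuous functions, which is the identity on $PW_R^p$, and which satisfies $\|(I-Sp_\Psi)H\|_p\le1$ for every $\delta$-PU.*

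**Corollary A.** *Let $p$ be as in Theorem 3.1 and $N\ge C$. Let $\delta^*$ be the supremum of all $\delta$ for which some reproducing filter with $\|H\|_p\le N$ makes $\sum_k\phi_k$ converge in $L^p$ for every $\delta$-PU and every $\phi_0\in L^p$. Then*

$$c\,d^{-\gamma}\le R\delta^*\le2\pi\big(18\log(6N)\big)^\gamma\,d^{-\gamma}.$$

As $p\to1$ the exponent tends to $1/2$. At $p=1$ a contraction requires a much smaller gap.

**Theorem 3.2** (The endpoint $p=1$). *Let $d\ge2$.*

(i) *There is a reproducing Schwartz filter $h$, with spectrum in $B_{6Rd}$ and $\|h\|_1\le C$, such that $\|T_\Psi\|_p\le1/2$ simultaneously for all $1\le p\le\infty$ and all $\delta$-PUs with $\delta R\le c/d$. Here $c,C$ are absolute.*

(ii) *If a reproducing filter satisfies $\|h\|_1\le N$ and $\|T_\Psi\|_1\le N$ for every $\delta$-PU, then $\delta R\le C_N/d$, where $C_N$ depends only on $N$.*

The next theorem determines the norms of de la Vallée Poussin operators for the ball.

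**Theorem 3.3** (Band-limited reproducing filters). *Let $1\le p\le\infty$, $p\ne2$, and $\lambda\ge2$. Let $V$ be the infimum of $\|H\|_p$ over all reproducing filters with spectrum in $B_{\lambda R}$. Then*

$$\frac13\exp\Big(\frac d{18}(2\lambda)^{-1/(2\gamma)}\Big)\le V\le C\exp\big(Cd\lambda^{-1/(2\gamma)}\big).$$

The same growth governs every linear method with band-limited output. This answers question (b).

**Theorem 3.4** (Arbitrary linear reconstruction). *Let $1<p\le\infty$, $p\ne2$, and let $\Psi$ be any $\delta$-PU. Let $K(\Psi,\lambda)$ be the infimum of $\|\mathbf B\|_p$ over all linear operators $\mathbf B:L^p\to PW^p_{\lambda R}$ with $\mathbf B(Sp_\Psi f)=f$ for all $f\in PW_R^p$.*

(i) *If $\delta R\le1$ and $\lambda\ge1$, then*

$$K(\Psi,\lambda)\ge c\exp\Big(\frac d{18}\big(2\lambda\max\{1,\lambda\delta^2R^2\}\big)^{-1/(2\gamma)}\Big).$$

(ii) *If $\delta R\le c\,d^{-\gamma}$ and $\lambda\ge2$, then*

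$$c\exp\big(cd\lambda^{-1/(2\gamma)}\big)\le K(\Psi,\lambda)\le C\exp\big(Cd\lambda^{-1/(2\gamma)}\big).$$

*Remark 3.1.* The proof of the lower bounds applies $\mathbf B$ only to functions $\sum a_i\psi_i$. These bounds therefore hold for linear methods defined only on sequences of sample values, normed by $\|\sum a_i\psi_i\|_p$.

The following elementary complement shows that, at least for some exponents, both losses are due to linearity. Let $Qv$ denote a best approximation to $v\in L^p$ from $PW_R^p$.

**Proposition 3.5** (A nonlinear iteration). *Let $p$ be an even integer or $\infty$, and let $\Psi$ be a $\delta$-PU with $\delta R\le1/24$. Given $\phi\in L^p$, put $f_0=0$ and $f_{n+1}=f_n+Q(\phi-Sp_\Psi f_n)$. Then $f_n\in PW_R^p$, and for every $f\in PW_R^p$*

$$\|f-f_n\|_p\le2^{-n}\|f\|_p+4\|\phi-Sp_\Psi f\|_p.$$

## 4. Proofs

In Lemmas 4.1–4.5 we assume $1\le p\le\infty$ and $p\ne2$.

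**Lemma 4.1** (Multipliers at the critical angle). *Let $b$ be holomorphic in a neighborhood of $S_\theta$, with*

$$|b(w)|+|wb'(w)|\le\min\{|w|,|w|^{-1}\}^{1/2}\qquad(w\in S_\theta).$$

*Then $[b]_p\le C$.*

*Proof.* By Cauchy's formula, for $u>0$,

$$b(u)=\frac1{2\pi i}\int_0^\infty\frac{b(te^{-i\theta})}{t-ue^{i\theta}}\,dt-\frac1{2\pi i}\int_0^\infty\frac{b(te^{i\theta})}{t-ue^{-i\theta}}\,dt.$$

We treat the second integral; the first is symmetric. Using a fixed smooth dyadic partition of unity, write $b(te^{i\theta})=\sum_{j\in\mathbb Z}\beta_j(t)$. Here $\beta_j$ is supported in $[2^{j-1},2^{j+1}]$ and $|\beta_j|+2^j|\beta_j'|\le C2^{-|j|/2}$. The Carlson–Beurling inequality gives

$$\|\hat\beta_j\|_1\le C\|\beta_j\|_2^{1/2}\|\beta_j'\|_2^{1/2}\le C2^{-|j|/2}.$$

Since $t-ue^{-i\theta}$ has positive imaginary part,

$$\int_0^\infty\frac{\beta_j(t)}{t-ue^{-i\theta}}\,dt=-i\int_0^\infty\hat\beta_j(-r)\exp\big(-rue^{i(\pi/2-\theta)}\big)\,dr.$$

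By (F1), each exponential on the right has $[\,\cdot\,]_p\le1$ as a function of $u$. Integrate in $r$ and sum over $j$. $\square$

Put $\rho(u)=\chi(u)-\chi(2u)$, with $\chi$ as in (F2). Then $\rho$ is supported in $[1/2,2]$, and for $u>0$

$$\chi(u)=\sum_{j\ge0}\rho(2^ju),\qquad1-\chi(u)=\sum_{j\ge1}\rho(2^{-j}u).\tag{4.1}$$

**Lemma 4.2** (The cost of a cutoff). *We have $[\chi]_1\le C^d$. If $E$ is holomorphic in a neighborhood of $S_{\theta/2}$ and $s>0$, then*

$$[\rho(\cdot/s)E]_1\le C^d\sup\{|E(w)|:w\in S_{\theta/2},\ s/4\le|w|\le4s\}.$$

*Proof.* Suppose that $g$ is smooth, is supported in $[-2,2]$, and satisfies $|g^{(j)}|\le\varepsilon(Cd)^j$ for $j\le d+2$. Let $\nu$ be the Fourier transform of $e^{du}g(u)$. The trivial estimate and $d+2$ integrations by parts give

$$|\nu(t)|\le C^d\varepsilon(1+|t|/d)^{-d-2}.$$

Now $g(u)=\frac1{2\pi}\int\nu(t)e^{-(d-it)u}dt$. Integrating the modulus of the complex heat kernel shows that $[e^{-zu}]_1=(|z|/\operatorname{Re}z)^{d/2}$. For $z=d-it$ this is at most $(1+|t|/d)^{d/2}$. Hence $[g]_1\le C^d\varepsilon$.

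For the first claim take $g(u)=\chi(u)\chi(-u)$. For the second, dilate so that $s=1$ and take $g=\rho E$. Cauchy's estimates on discs of radius depending only on $\theta$ bound $|E^{(j)}|$ on $[1/2,2]$ by $j!\,C^j$ times the stated supremum. Since $j!\le(3d)^j$ for $j\le d+2$, Leibniz's rule finishes the proof. $\square$

**Lemma 4.3** (Construction of the filter). *For $0<a\le1/4$ there is $m_a\in C^\infty([0,\infty))$, equal to $1$ on $[0,a]$ and to $0$ on $[2/a,\infty)$, such that*

$$[Jm_a]_p\le C\exp(Cda^\kappa),\qquad\text{where }J(w)=e^{\sqrt w/2}.$$

*Proof. Step 1: a holomorphic model.* Define

$$A(w)=c_0\int_w^\infty\exp\big(-t^{1/2}-t^\kappa-t^{-\kappa}\big)\,dt\qquad(w>0),$$

with $c_0$ chosen so that $A(0+)=1$. This function continues holomorphically to $\mathbb C\setminus(-\infty,0]$.

Since $\kappa\theta=\pi/2$, we have $\operatorname{Re}t^{\pm\kappa}\ge0$ on $S_\theta$. There the integrand has modulus at most $e^{-\operatorname{Re}\sqrt t}$, and $\operatorname{Re}\sqrt t\ge\sqrt{|t|/2}$. By Cauchy's theorem, both $1-A(w)$ and $A(w)$ can thus be computed by integration along the ray through $w$. It follows that on $S_\theta$

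$$|1-A(w)|\le C|w|,\qquad|A(w)|+|A'(w)|\le C(1+|w|)^{1/2}e^{-\operatorname{Re}\sqrt w}.$$

So Lemma 4.1 applies to a constant multiple of $JA-(1+w)^{-1}$. The functions $(1+w)^{-1}$ and $1/J$ correspond to convolutions with probability measures. Consequently

$$[A]_p\le[JA]_p\le C.\tag{4.2}$$

On $S_{\theta/2}$ we have $\operatorname{Re}t^{\pm\kappa}\ge|t|^{\pm\kappa}/\sqrt2$, and the same integrals give

$$|1-A(w)|\le Ce^{-|w|^{-\kappa}/\sqrt2},\qquad|A(w)|\le Ce^{-|w|^\kappa/\sqrt2}.\tag{4.3}$$

*Step 2: amplification.* For an integer $n\ge1$ take the usual majority polynomial

$$P_n(x)=\sum_{j=n}^{2n-1}\binom{2n-1}jx^j(1-x)^{2n-1-j},$$

and put $A_n=P_n(A)$. Every term contains the factor $x^n$, and $1-P_n(x)=P_n(1-x)$. From (4.2) we get $[JA_n]_p\le C^n$. From (4.3), together with $\kappa\ge1$ and $1/\sqrt2-1/2>1/5$, we get on $S_{\theta/2}$

$$|J(1-A_n)|\le C^ne^{-n|w|^{-\kappa}/5}\ \ (|w|\le1),\qquad|JA_n|\le C^ne^{-n|w|^\kappa/5}\ \ (|w|\ge1).\tag{4.4}$$

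*Step 3: exact flatness.* Set

$$m_a(u)=\chi(u/a)+\big(\chi(au)-\chi(u/a)\big)A_n(u).$$

This function is smooth and has the required values. Moreover,

$$J(m_a-A_n)=\chi(\cdot/a)\,J(1-A_n)-\big(1-\chi(a\,\cdot)\big)JA_n.$$

Expand both cutoffs by (4.1). Apply Lemma 4.2 and (4.4), with $s=2^{-j}a$ in the first term and $s=2^j/a$ in the second. This gives

$$[J(m_a-A_n)]_1\le C^{d+n}\sum_{j\ge0}\exp\Big(-\frac n5\Big(\frac{2^j}{4a}\Big)^\kappa\Big)\le C^{d+n}\exp\Big(-\frac n5(4a)^{-\kappa}\Big).$$

Take $n=\lceil C_1da^\kappa\rceil$, with $C_1=C_1(p)$ so large that the exponential cancels the factor $C^d$. Then $[Jm_a]_p\le C^n$. $\square$

We turn to the obstructions. For $w>0$ let $\xi_w$ be a centered Gaussian vector with covariance $(w/d)I$, so that $\mathbb E|\xi_w|^2=w$. Chernoff's bounds for the $\chi^2$ distribution give

$$\mathbb P(|\xi_w|^2\ge2w)\le(2/e)^{d/2}\le e^{-d/11},\qquad\mathbb P(|\xi_w|^2\le w/2)\le(\sqrt e/2)^{d/2}\le e^{-d/11}.\tag{4.5}$$

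**Lemma 4.4** (Propagation of flatness). *Let $\|m\|_{M_p}\le N$, and put $M(w)=\mathbb E\,m(\xi_w)$.*

(i) *If $m=0$ a.e. on $B_1$, then $|M(w)|\le N\exp\big(-\frac d{18}(2w)^{-\kappa}\big)$ for $w\ge1/2$.*

(ii) *If $m=0$ a.e. outside $B_\lambda$, then $|M(w)|\le N\exp\big(-\frac d{18}(\frac w{2\lambda^2})^\kappa\big)$ for $0<w\le2\lambda^2$.*

*Proof.* Write $m=\hat k$. Then $M(w)=\langle k,e^{-w|x|^2/(2d)}\rangle$, and this formula extends $M$ holomorphically to $\operatorname{Re}w>0$. We claim that

$$|M(w)|\le N\qquad(|\arg w|<\theta).\tag{4.6}$$

For $p=1,\infty$ this holds because $k$ is a measure of norm at most $N$. For $1<p<\infty$ take

$$g_j(x)=e^{-\zeta_j|x|^2},\qquad\zeta_1=r(1+it),\quad\zeta_2=r(p-1-it),$$

with $r>0$ and $t\in\mathbb R$. Then $g_1g_2=|g_1|^p=|g_2|^{p'}$, so $\int g_1g_2=\|g_1\|_p\|g_2\|_{p'}$. Completing the square gives

$$g_1*g_2(x)=e^{-z|x|^2}\int g_1g_2,\qquad z=\frac{\zeta_1\zeta_2}{\zeta_1+\zeta_2}=\frac rp\big(p-1+t^2+it(p-2)\big).$$

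Since $\langle k,g_1*g_2\rangle=\int(k*g_1)g_2$, we obtain $|\langle k,e^{-z|x|^2}\rangle|\le N$. As $r$ and $t$ vary, $z$ fills $S_\theta$, because

$$\max_t\frac{|t(p-2)|}{p-1+t^2}=\frac{|p-2|}{2\sqrt{p-1}}=\tan\theta.$$

This proves (4.6).

In case (i), (4.5) and $\|m\|_\infty\le N$ give $|M|\le Ne^{-d/11}$ on the slit $(0,1/2]$. The map $w\mapsto\sqrt{(2w)^{2\kappa}-1}$ takes the open sector minus this slit conformally onto the right half-plane. The slit corresponds to the boundary segment from $-i$ to $i$. Its harmonic measure at a point $w>1/2$ is therefore

$$\frac2\pi\arcsin\big((2w)^{-\kappa}\big)\ge\frac2\pi(2w)^{-\kappa}.$$

The two-constants theorem and $2/(11\pi)>1/18$ prove (i).

In case (ii) we have $|M|\le Ne^{-d/11}$ on $[2\lambda^2,\infty)$. Apply the same argument to $w\mapsto M(\lambda^2/w)$. $\square$

In what follows, $\pi_n(x)=\lfloor nx\rfloor/n$ denotes coordinatewise rounding to the grid $n^{-1}\mathbb Z^d$. Let $\sigma:\mathbb R^d\to\mathbb R^d$ be measurable with $\sup|\sigma(x)-x|<\delta$. For large $n$, the operator

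$$v\mapsto v\circ\pi_n\circ\sigma\tag{4.7}$$

is $Sp_\Psi$ for a $\delta$-PU consisting of indicator functions.

**Lemma 4.5** (Divergence). *Let $h$ be a filter with $|\hat h(\xi)|>1/2$ for some $|\xi|>\pi/\delta$. Then there are a $\delta$-PU and $\phi_0\in L^p$ for which the iterates (1.1) are unbounded in $L^p$.*

*Proof.* Put $y=\pi\xi/|\xi|^2$, so that $|y|<\delta$. Let $T_n$ be the operator $T_\Psi$ given by (4.7) with $\sigma(x)=x+y$, and let $T_\infty=(I-L_{-y})H$. On $L^\infty$ we have

$$\|T_n-T_\infty\|_\infty\le\sup_{|v|\le\sqrt d/n}\|L_vh-h\|_1\to0.$$

These operators preserve the Banach space

$$\{\phi\in L^\infty:\phi(x+j)=e^{i\xi\cdot j}\phi(x)\text{ for all }j\in\mathbb Z^d\},$$

and they are compact on it by the Arzelà–Ascoli theorem. The function $e^{i\xi\cdot x}$ is an eigenfunction of $T_\infty$ with eigenvalue $2\hat h(\xi)$. Nonzero eigenvalues of compact operators persist under small perturbations [Ka, Chap. IV, §3.5]. So for some large $n$ we have $T_n\phi=z\phi$, where $|z|>1$ and $|\phi|$ is bounded, periodic, and not zero.

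We show that $z$ lies in the spectrum of $T_n$ on $L^p$. This is clear for $p=\infty$. For $p<\infty$ fix a nonzero $\eta\in C_c^\infty$ and put $\phi^\varepsilon=\eta(\varepsilon\,\cdot)\phi$. By periodicity, $\varepsilon^{d/p}\|\phi^\varepsilon\|_p$ has a positive limit as $\varepsilon\to0$. The integral kernel of $T_n$ at $(x,v)$ is bounded by $\operatorname{osc}_\delta h(x-v)$, and $\operatorname{osc}_\delta h$ is integrable. Hence

$$\varepsilon^{d/p}\|T_n\phi^\varepsilon-z\phi^\varepsilon\|_p\le\|\phi\|_\infty\int\operatorname{osc}_\delta h(v)\,\|L_{\varepsilon v}\eta-\eta\|_p\,dv\to0.$$

Thus $z$ is in the spectrum, and $\|T_n^k\|_p\ge|z|^k$. The uniform boundedness principle provides $\phi_0$. $\square$

By dilation we assume from now on that $R=1$.

*Proof of Theorem 3.1.* (i) Take $a=\frac14d^{-2\gamma}$, so that $da^\kappa\le1$. Put $\mu=a^{-1/2}=2d^\gamma$ and

$$\hat h(\xi)=m_a(|\xi|^2/\mu^2).\tag{4.8}$$

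Then $h$ is a radial reproducing Schwartz filter. Its spectrum lies in the ball of radius $\sqrt2/a\le6d^{2\gamma}$. By Lemma 4.3,

$$H=e^{-\sqrt{-\Delta}/(2\mu)}\tilde H\quad\text{with }\|\tilde H\|_p\le C.$$

In particular $\|H\|_p\le C$. After a dilation, (2.4) gives

$$\|\operatorname{osc}_\delta H\phi\|_p\le C\delta_*\mu\|\phi\|_p\le\tfrac12\|\phi\|_p\qquad\text{if }\delta_*\mu\le c.\tag{4.9}$$

Here $\delta_*=\delta$, so (2.1) yields $\|T_\Psi\|_p\le1/2$ for $\delta\le cd^{-\gamma}$. By (2.2) we have $\sum_{k<n}T_\Psi^kSp_\Psi f=f-T_\Psi^nf$, and (3.1) follows.

(ii) Put $m=\hat h$, $N=\|H\|_p\ge1$, and $\lambda=\pi/\delta$. By Lemma 4.5,

$$m=1\text{ on }B_1,\qquad|m|\le\tfrac12\text{ outside }B_\lambda.\tag{4.10}$$

In particular $\lambda\ge1$. Take $w=2\lambda^2$. By (4.5),

$$|M(w)|\le\tfrac12+Ne^{-d/11}.$$

Lemma 4.4(i), applied to $m-1$, gives

$$|M(w)-1|\le2N\exp\Big(-\frac d{18}(2\lambda)^{-2\kappa}\Big).$$

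Adding the two estimates, we find $\frac12\le3N\exp(-\frac d{18}(2\lambda)^{-2\kappa})$. Since $2\kappa=1/\gamma$, this is (3.2).

(iii) Use (4.7) with $\sigma(x)=x+y$, $|y|<\delta$, and let $n\to\infty$. By continuity of $H\phi$ and Fatou's lemma, $\|(I-L_{-y})H\|_p\le1$. Proposition 2.2 then gives $|1-e^{iy\cdot\xi}|\,|m_H(\xi)|\le1$ a.e. Letting $y$ run through a countable dense subset of $\{|y|<\delta\}$, we see that $m_H$ satisfies (4.10) a.e. The argument of (ii) now applies. $\square$

Corollary A follows at once from (i) and (ii).

*Remark 4.1.* Lemma 4.5 uses cells displaced from their sampling points. Voronoi partitions lead to the same bound if $h$ is even and $T_\Psi$ is required to have spectral radius at most $1/2$. Indeed, for $|\xi|>\pi/(2\delta)$ the zeros of $\sin(\xi\cdot x)$ contain a lattice of covering radius less than $\delta$. For the Voronoi partition of this lattice, $\sin(\xi\cdot x)$ is a bounded eigenfunction of $T_\Psi$ with eigenvalue $\hat h(\xi)$. The localization in Lemma 4.5 then gives (4.10), and hence (3.2).

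*Proof of Theorem 3.2.* (i) Use the filter (4.8) for $p=1$. Then $\gamma=1/2$ and $\delta_*\mu=2\delta d$, so (4.9) holds for $\delta\le c/d$. Applying it to an approximate identity and using Fatou's lemma gives $\|\operatorname{osc}_\delta h\|_1\le1/2$. Since

$$|T_\Psi\phi|\le(\operatorname{osc}_\delta h)*|\phi|,$$

the assertion follows for all $p$.

(ii) The hypotheses give $\|Sp_\Psi H\|_1\le2N$. Using an approximate identity again, we get $\|Sp_\Psi h\|_1\le2N$. In (4.7) let $\sigma$ move each point radially inward by $\delta/2$, stopping at the origin, and let $n\to\infty$. Fatou's lemma and polar coordinates give

$$\int|h(x)|\Big(1+\frac\delta{2|x|}\Big)^{d-1}dx\le\int|h(\sigma(x))|\,dx\le2N.\tag{4.11}$$

The function $F(x)=4\sin^2(|x|/2)/|x|^2$ belongs to $PW_1^\infty$, by the Paley–Wiener–Schwartz theorem. With $r=\sqrt{8N}$ we therefore have

$$1=F(0)=\int hF\le\int_{B_r}|h|+\frac{4N}{r^2}.$$

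So $\int_{B_r}|h|\ge1/2$. Then (4.11) gives $(1+\delta/(2r))^{d-1}\le4N$, and hence $\delta\le C_N/d$. $\square$

*Proof of Theorem 3.3.* Let $h$ be a reproducing filter with spectrum in $B_\lambda$, and let $N=\|H\|_p\ge1$. At $w=\lambda$, apply Lemma 4.4(i) to $\hat h-1$ and Lemma 4.4(ii) to $\hat h$. With $M(w)=\mathbb E\,\hat h(\xi_w)$ we obtain

$$1\le|M(\lambda)-1|+|M(\lambda)|\le3N\exp\Big(-\frac d{18}(2\lambda)^{-\kappa}\Big).$$

This is the lower bound.

For the upper bound with $\lambda\ge6$, take $a=\sqrt2/\lambda$ and $\hat h(\xi)=m_a(a|\xi|^2)$, and use Lemma 4.3 with $[m_a]_p\le[Jm_a]_p$. For $2\le\lambda<6$, take $\hat h(\xi)=\chi(|\xi|^2)$ and use Lemma 4.2. $\square$

*Proof of Theorem 3.4.* (i) Given $\mathbf B$, consider $T=\mathbf B\,Sp_\Psi\,e^{\delta^2\Delta}$. By (2.1) and (2.3), $\|T\|_p\le C\|\mathbf B\|_p$. Its multiplier $m=m_T$ from Proposition 2.2 equals $e^{-\delta^2|\xi|^2}$ on $B_1$ and vanishes outside $B_\lambda$. In particular $N=\|m\|_{M_p}\ge1$.

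Take $w=\min\{\lambda,\delta^{-2}\}$, so that $1\le w\le\lambda$. By Jensen's inequality, $\mathbb Ee^{-\delta^2|\xi_w|^2}\ge1/e$. Apply Lemma 4.4(i) to $m-e^{-\delta^2|\xi|^2}$ and Lemma 4.4(ii) to $m$. Since $1/(2w)\ge w/(2\lambda^2)$, we obtain

$$\frac1e\le3N\exp\Big(-\frac d{18}\Big(\frac w{2\lambda^2}\Big)^\kappa\Big).$$

As $2\lambda^2/w=2\lambda\max\{1,\lambda\delta^2\}$, this is (i).

(ii) We may assume $\delta\le d^{-\gamma}$. If $\lambda\le d^{2\gamma}$, then $\lambda\delta^2\le1$ and (i) gives the lower bound. If $\lambda>d^{2\gamma}$, then $d\lambda^{-\kappa}<1$, and the bound $K(\Psi,\lambda)\ge c$ from (i) suffices.

For the upper bound, let $T_\Psi$ be as in Theorem 3.1(i), and let $H_\lambda$ be convolution with the filter constructed for Theorem 3.3. Put

$$\mathbf B=H_\lambda\sum_{k\ge0}T_\Psi^k.$$

By (2.2), this operator inverts $Sp_\Psi$ on $PW_1^p$. It takes values in $PW^p_\lambda$, and $\|\mathbf B\|_p\le2\|H_\lambda\|_p$. $\square$

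*Proof of Proposition 3.5.* We first show that

$$\|\operatorname{osc}_\delta f\|_p\le2e\delta\|f\|_p\le\tfrac14\|f\|_p\qquad(f\in PW_1^p).\tag{4.12}$$

For $p=\infty$ this follows from Bernstein's inequality. For $p=2q$ we apply the Taylor series argument of [AGH1] and [AGH2, Lemma 3.6] to $F=f^q\in PW_q^2$.

Let $|D^jF|$ be the Hilbert–Schmidt norm of the $j$th derivative. By Plancherel's theorem, $\|\,|D^jF|\,\|_2\le q^j\|F\|_2$. Put $f^\#(x)=\sup\{|f(x+z)|:z\in\mathbb C^d,\ |z|\le1\}$. Taylor's formula gives $(f^\#)^q\le\sum_j|D^jF|/j!$, and so $\|f^\#\|_p\le e\|f\|_p$. Schwarz's lemma on complex lines gives $\operatorname{osc}_\delta f\le2\delta f^\#$. This proves (4.12).

Best approximations exist by reflexivity for $p<\infty$, and by weak\* compactness for $p=\infty$. Put $e_n=f-f_n$ and $v=\phi-Sp_\Psi f_n$. Since $e_n\in PW_1^p$, we have $\|v-Qv\|_p\le\|v-e_n\|_p$. Therefore, by (2.1) and (4.12),

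$$\|e_{n+1}\|_p=\|e_n-Qv\|_p\le2\|e_n-v\|_p\le\tfrac12\|e_n\|_p+2\|\phi-Sp_\Psi f\|_p.$$

Induction on $n$ completes the proof. $\square$

## REFERENCES

[AGH1] B. Adcock, M. Gataric, and A. C. Hansen, *Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples*, arXiv:1405.3111.

[AGH2] ———, *Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements*, arXiv:1411.0300.

[AGR] B. Adcock, M. Gataric, and J. L. Romero, *Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates*, arXiv:1606.07698.

[B] A. Beurling, *Local harmonic analysis with some applications to differential operators*, in The Collected Works of Arne Beurling, Vol. 2, Birkhäuser, Boston, 1989.

[CD] A. Carbonaro and O. Dragičević, *Functional calculus for generators of symmetric contraction semigroups*, Duke Math. J., 166 (2017), pp. 937–974.

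[CCLZ] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, *Sharp Gaussian divergence and Bernstein–Markov inequalities*, arXiv:2609.32851.

[EI] A. Eskenazis and P. Ivanisvili, *Dimension independent Bernstein–Markov inequalities in Gauss space*, J. Approx. Theory, 253 (2020), 105377.

[FG] H. G. Feichtinger and K. Gröchenig, *Iterative reconstruction of multivariate band-limited functions from irregular sampling values*, SIAM J. Math. Anal., 23 (1992), pp. 244–261.

[GMMST] J. García-Cuerva, G. Mauceri, S. Meda, P. Sjögren, and J. L. Torrea, *Functional calculus for the Ornstein–Uhlenbeck operator*, J. Funct. Anal., 183 (2001), pp. 413–450.

[Gr] K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp., 59 (1992), pp. 181–194.

[HMM] W. Hebisch, G. Mauceri, and S. Meda, *Holomorphy of spectral multipliers of the Ornstein–Uhlenbeck operator*, J. Funct. Anal., 210 (2004), pp. 101–124.

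[H1] L. Hörmander, *Estimates for translation invariant operators in $L^p$ spaces*, Acta Math., 104 (1960), pp. 93–140.

[H2] ———, *The Analysis of Linear Partial Differential Operators I*, Springer-Verlag, Berlin, 1983.

[Ka] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

[Ko] E. Kosov, *Dimension-free Markov–Bernstein inequalities for product measures*, arXiv:2606.13575.

[LP] V. A. Liskevich and M. A. Perelmuter, *Analyticity of submarkovian semigroups*, Proc. Amer. Math. Soc., 123 (1995), pp. 1097–1104.

[OU] A. Olevskii and A. Ulanovskii, *On Beurling's sampling theorem in $\mathbb R^n$*, arXiv:1106.0576.

[Ru] W. Rudin, *Projections on invariant subspaces*, Proc. Amer. Math. Soc., 13 (1962), pp. 429–432.
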